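# The Pole-Zero Pair of AdamSSM Removes Loss Spikes: A Sharp Threshold and the Least Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamSSM, proposed by Chakrabarti and Chopra, adds a pole and a zero to the filter that gives Adam its second moment estimate. We ask whether this pair does anything that no tuning of Adam can do. With a constant learning rate on a quadratic, both methods have a period-two cycle at the edge of stability. For Adam with momentum $\beta\ge1/3$, no second-moment rate makes the cycle exponentially stable. We prove that the pair stabilizes it for every $\beta<1$, and does so globally. For an open class of Hessians in every dimension, a slow filter, and a minute random perturbation, AdamSSM almost surely settles at the cycle from every initial state, and loss spikes cease. For slow two-pole filters, the transition occurs when the time constant of the zero exceeds that of the added pole by $(6\beta-1-\beta^2)/(2-2\beta^2)$. We also give an exact local criterion for every mixture of moving averages. The least memory that stabilizes the cycle is asymptotically $8/(1-\beta)^2$, and AdamSSM achieves $9/(1-\beta)^2$.

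## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\tfrac12x^THx,\qquad H\succ0,$$
solved by an adaptive gradient method with a constant learning rate $\eta>0$. Products, quotients and powers of vectors are taken coordinatewise. With $g_t=Hx_t$ and $\beta\in(0,1)$, the iteration is
$$\mu_{t+1}=\beta\mu_t+(1-\beta)g_t,\qquad x_{t+1}=x_t-\eta\frac{\mu_{t+1}}{\sqrt{\nu_{t+1}}}+\eta\sigma\xi_t.\tag{1}$$
The $\xi_t$ are independent and uniform on $[-1,1]^d$. The level $\sigma$ will be zero or extremely small.

The AdamSSM algorithm of Chakrabarti and Chopra [1] computes $\nu_t$ by
$$\zeta_{t+1}=(1-b_2)\zeta_t+b_2\nu_t,\qquad \nu_{t+1}=b_3\zeta_t+(1-b_2-b_3)\nu_t+b_2g_t^2.\tag{2}$$
We have absorbed the sampling time into $b_2$ and $b_3$. As in the continuous-time model of [1], we take $\zeta_0=0$ and $\nu_0>0$ and use no offset $\epsilon$. We omit the bias corrections. For $b_3=0$, this is Adam [2] with $\beta_2=1-b_2$. For $b_3>0$, the transfer function from $g^2$ to $\nu$ gains a pole and a zero.

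The convergence theorem in [1] gives the same conclusion with and without the pair, so the evidence for its usefulness is empirical. We look for a provable difference in discrete time. There, $\nu_t$ decays near the minimizer until the iteration becomes unstable, after which the filter regulates an oscillation. A single slow average acts as an integral controller. Momentum delays its response, and the resulting overshoots are loss spikes. The zero supplies proportional action, and we determine how much is needed.

### 1.1 Related work

Spikes of Adam were described by Ma, Wu and E [3] and linked to the lag of $\nu_t$ by Bai et al. [4]. Bock and Weiß [5] found the scalar period-two cycle and observed its instability at standard parameters. Kyo [6] reports a numerical stability boundary near $\beta=0.172$.

Cohen et al. [7] identified the adaptive edge of stability. Fong and Yang [8] prove that Adam is driven back towards it on rank-one and certain diagonal quadratics. Loh et al. [9] study the method without momentum on general quadratics. They prove global trapping, construct cycles indexed by sign vectors, and prove local attraction just above the first bifurcation. These works use one second-moment pole and do not give global convergence to a cycle in the presence of momentum.

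The averaged models in [10, 11] describe the oscillation through differential equations. In particular, the central flow [10] heuristically predicts a minimum-trace limiting preconditioner, which is the matrix $P$ below.

Two ideas in our analysis are borrowed. The leading part of our Lyapunov function is the Lotka–Volterra-type potential that Damian, Nichani and Lee [12] use for gradient descent. Damping an integral controller by a proportional term is classical, and is applied to Lagrange multipliers in [13].

### 1.2 Our contributions

- We give a necessary and sufficient condition for a mixture of moving averages to make the cycle exponentially stable, and deduce the least memory of such a filter. See Theorem 1 and Corollary 1.
- Our main result, Theorem 2, shows that a zero beyond an explicit threshold stabilizes the cycle from every initial state. Short of the threshold, spikes recur forever, with height at least proportional to the filter's memory.
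- In Section 4 we show that AdamSSM is beyond the threshold for every fixed $b_3\in(0,1-\beta^2)$, once $b_2$ is small.

## 2 The edge-of-stability cycle

This section sets up the model. All proofs are in the supplemental material. We consider filters of the form
$$\nu_t=\sum_{j=1}^J\kappa_j\nu^j_t,\qquad \nu^j_{t+1}=(1-a_j)\nu^j_t+a_jg_t^2,\qquad \nu^j_0>0,\tag{3}$$
with $0<a_j\le1$, $\kappa_j\ge0$ and $\sum_j\kappa_j=1$. The *memory* of the filter is $\mathcal T=\sum_j\kappa_j/a_j$.

**Assumption 1.** There is $s\in\{\pm1\}^d$ such that, for $P=\operatorname{diag}(s_i(Hs)_i)$, the matrix $P-H$ is positive semidefinite with kernel $\mathbb Rs$.

This is the usual certificate that the max-cut semidefinite relaxation of $\max_s s^THs$ is exact. It holds on an open set of Hessians. It holds whenever $H$ is irreducible and has nonnegative entries after sign changes of the coordinates, since $P-H$ is then the Laplacian of a connected graph. This covers $d=1$ and all irreducible tridiagonal Hessians. A block-diagonal problem decouples, and our results apply to each block.

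Define
$$G=\frac{2(1+\beta)}{1-\beta},\qquad x^\circ=\frac{\eta s}{G},\qquad g^\circ=Hx^\circ,\qquad f^\circ=f(x^\circ).$$
For $\sigma=0$, the iteration has the solution $x_t=(-1)^tx^\circ$, $\mu_{t+1}=2g_t/G$, $\nu^j_t=(g^\circ)^2$. We call it *the cycle*. It does not depend on the filter, and its loss is the constant $f^\circ$.

By changing signs of coordinates, we assume $s=\mathbf 1$. Let $M=P^{-1}H$ and
$$\langle p,p'\rangle=\frac{p^TPp'}{\operatorname{tr}P},\quad |p|^2=\langle p,p\rangle,\quad \|p\|^2=\langle p,M^{-1}p\rangle,\quad \bar p=\langle p,\mathbf 1\rangle,\quad p_\perp=p-\bar p\mathbf 1.$$
The matrix $M$ is self-adjoint for this inner product, with eigenvalues in $(0,1]$. The eigenvalue $1$ is simple, and $M\mathbf 1=\mathbf 1$. In the variables
$$X_t=(-1)^t\frac{g_t}{g^\circ},\qquad m_t=(-1)^t\frac{G\mu_{t+1}}{2g^\circ},\qquad n_t=\frac{\nu_{t+1}}{(g^\circ)^2},\qquad h_t=n_t^{-1/2},$$
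we have $f(x_t)=f^\circ\|X_t\|^2$, and (1) becomes
$$m_{t+1}+(1+\beta)m_t+\beta m_{t-1}=2(1+\beta)M(h_tm_t)+u_t,\qquad X_t=\frac{m_t+\beta m_{t-1}}{1+\beta}.\tag{4}$$
Up to sign, $u_t$ is a fixed invertible linear image of $\sigma\xi_t$. The two phases of the cycle become the fixed points $m=\pm\mathbf 1$, $n=\mathbf 1$.

## 3 A general second-moment filter

We begin with local stability. Let $Q_0(\rho)=(1+\beta)^2-\beta\rho$ and $Q_j(\rho)=a_j^2+(1-a_j)\rho$.

**Theorem 1.** *Consider (1) and (3) with $\sigma=0$, under Assumption 1. The equation*
$$\sum_j\frac{\kappa_ja_j(2-a_j)}{Q_j(\rho)}=\frac{1-\beta^2}{Q_0(\rho)}\tag{5}$$
*has a unique root $\rho\in(0,4)$. The cycle is locally exponentially stable if and only if, at this root,*
$$\sum_j\frac{\kappa_ja_j^2}{Q_j(\rho)}>\frac{\beta\rho}{Q_0(\rho)}.\tag{6}$$

For Adam, the root is $\rho=2(1-\beta_2)(1+\beta)/(1-\beta\beta_2)$, and (6) reads $3\beta(1+\beta_2)<1+\beta^2\beta_2$. This fails for every $\beta_2$ when $\beta\ge1/3$. As $\beta_2\to1$, it becomes $\beta<3-2\sqrt2$, in agreement with [6].

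**Corollary 1 (Least memory).** *If $\beta>1/3$, every filter (3) that makes the cycle exponentially stable has*
$$\mathcal T>\frac{4(3\beta-1)^2}{(1+\beta)(1-\beta)^2}.$$
*As $\beta\to1$, the infimum of the memory of such filters is $(8+o(1))/(1-\beta)^2$, and two poles achieve this asymptotic value.*

Thus one pole is too few, and poles beyond the second do not reduce the memory to leading order. We now study the two-pole filter far from the cycle.

**Assumption 2.** The filter has rates $(a_1,a_2)=(b,B)$ and weights $(1-\kappa,\kappa)$. For a fixed $\tau>0$, the rate $B$ satisfies $\tau\le B\le1-\beta^2-\tau$.

The upper bound on $B$ is the customary condition $\beta^2<\beta_2$, applied to the fast pole. Define
$$e=b+\kappa,\qquad \gamma=\frac\kappa b,\qquad \gamma_*=\frac{2\beta}{1-\beta^2}-\frac1G=\frac{6\beta-1-\beta^2}{2(1-\beta^2)}.$$
The added zero has time constant $\gamma+(1-\kappa)/B$, and the fast pole has time constant $1/B$. So $\gamma$ is their difference, up to $O(e)$.

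Let $v_t=\nu^1_{t+1}/(g^\circ)^2$ and $w_t=\nu^2_{t+1}/(g^\circ)^2$, so that
$$v_t=(1-b)v_{t-1}+bX_t^2,\qquad w_t=(1-B)w_{t-1}+BX_t^2,\qquad n_t=(1-\kappa)v_t+\kappa w_t.\tag{7}$$
The state is $Y_t=(m_t,m_{t-1},v_t,w_t)$. We separate the amplitude of the oscillation from its shape by setting
$$q_t=\frac{m_t-\beta m_{t-1}}{1-\beta},\qquad U=\bar q_t^{\,2},\qquad y=\log U,\qquad V=v_t-\mathbf 1,$$
$$\phi=(\phi',\phi'')=(m_t,m_{t-1})/\bar q_t-(\mathbf 1,\mathbf 1).$$
Let $\Omega_\delta$ be the open set of states where $\bar q\ne0$ and each of $|\phi|$, $|V|$, $e(1+U+|w|)$ and $b|y|$ is less than $\delta$. It allows $f/f^\circ$ to range from about $\exp(-\delta/b)$ to order $\delta/e$.

**Proposition 1.** *Let $\sigma=0$ and let Assumptions 1–2 hold. There are $\delta_0,e_0>0$, depending only on $H,\beta,\tau$, such that the following holds for $e\le e_0$.*

*(i) If $\gamma\ge\gamma_*+\tau$, every orbit starting in $\Omega_{\delta_0}$ converges to the cycle.*

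*(ii) If $\gamma\le\gamma_*-\tau$, almost every orbit starting in $\Omega_{\delta_0}$ reaches a loss above $\delta_0f^\circ/(2b)$.*

Without noise, convergence to the cycle cannot hold from every state, since $x=\mu=0$ is invariant. A perturbation smaller than any power of $e$ is enough to obtain a global result.

**Theorem 2.** *Let Assumptions 1–2 hold. There are $c,e_0>0$, depending only on $H,\beta,\tau$, with the following property. Let $e\le e_0$ and $\exp(-e^{-1/6})\le\sigma\le b^7$. Then, from every initial state, almost surely:*

*(i) if $\gamma\ge\gamma_*+\tau$, then for one choice of sign*
$$\limsup_{t\to\infty}|(-1)^tx_t\mp x^\circ|\le\sqrt\sigma\,|x^\circ|,\qquad \limsup_{t\to\infty}|f(x_t)-f^\circ|\le\sqrt\sigma f^\circ;$$

*(ii) if $\gamma\le\gamma_*-\tau$, then $\limsup_{t\to\infty}f(x_t)\ge cf^\circ/b$.*

Part (i) is the effect of the zero. Part (ii) shows that the threshold is exact, and its case $\kappa=0$ is the familiar spiking of Adam.

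## 4 The AdamSSM algorithm

Let $0<b_2<1$ and $0<b_3\le(1-b_2)^2$. Then (2) is the two-pole filter with $b<B$ given by
$$b+B=2b_2+b_3,\qquad bB=b_2^2,\qquad \kappa=\frac{b_2}{b_2+B}.\tag{8}$$
The rate of its zero is $b_2$, the geometric mean of the rates of its poles. As $b_2\to0$ with $b_3$ fixed, this placement gives $\gamma\sim1/b_2$, which eventually exceeds any threshold.

**Corollary 2 (AdamSSM).** *Consider (1)–(2) under Assumption 1.*

*(a) Let $0<b_3<1-\beta^2$. For all sufficiently small $b_2$ and all $\sigma$ with $\exp(-b_2^{-1/7})\le\sigma\le b_2^{14}$, the conclusion of Theorem 2(i) holds almost surely for every $x_0$, $\mu_0$ and $\nu_0>0$.*

*(b) Let $\sigma=0$. As $\beta\to1$, there are parameters with $b_3=(1-b_2)^2$ for which the cycle is exponentially stable and $\mathcal T=(9+o(1))/(1-\beta)^2$.*

## 5 Numerical examples

Theorem 1 is not asymptotic, so it can be evaluated at the standard values $\beta=0.9$ and $b_2=0.001$.

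| $b_3$ | Root of (5) | Left side of (6) | Right side of (6) | Cycle |
|---|---|---|---|---|
| $0$ to $0.005$ | $\approx0.038$ | $<2\times10^{-4}$ | $\approx9.5\times10^{-3}$ | unstable |
| $0.18$ | $\approx0.00385$ | $\approx5.0\times10^{-3}$ | $\approx9.6\times10^{-4}$ | stable |

The first row includes Adam and the values tuned in [1]. Our mechanism therefore does not explain the experiments in [1]. It calls for a much faster added pole.

## 6 Discussion and conclusions

The pole-zero pair leaves the cycle and its loss unchanged, but it can turn the cycle into the long-run behavior from every initial state. At standard momentum, no choice of Adam's $\beta_2$ achieves even local exponential stability. The particular filter of [1] comes within a factor $9/8$ of the least memory, asymptotically, among all mixtures of moving averages.

The results concern quadratics satisfying Assumption 1, with $\epsilon=0$ and without bias correction or mini-batch noise. Theorem 2 gives neither an explicit $e_0$ nor a bound on the time needed to reach the cycle. The shortest filters in Corollaries 1 and 2(b) have $B=1$, so for them we prove only local stability.

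## References

[1] K. Chakrabarti and N. Chopra. A control theoretic framework for adaptive gradient optimizers in machine learning. arXiv:2206.02034, 2022.

[2] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125, 2020.

[4] Z. Bai et al. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805, 2025.

[5] S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. ICANN, 2019. arXiv:2210.02070.

[6] L. Kyo. A self-generated floor on Adam's ε: Evidence from power-law matrix sensing. arXiv:2611.01868, 2026.

[7] J. M. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

[8] Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

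[9] K. Loh et al. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

[10] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[11] E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.

[12] A. Damian, E. Nichani and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[13] A. Stooke, J. Achiam and P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. ICML, 2020.

## A Supplemental material

### A.1 Proof of Theorem 1

The left side of (5) is nonincreasing in $\rho$, at least $1$ at $\rho=0$, and at most $1$ at $\rho=4$. The right side increases strictly from $(1-\beta)/(1+\beta)$ to its reciprocal. So the root exists and is unique.

At the fixed point $m=\mathbf 1$, a variation changes $hm$ by $\delta m-\delta n/2$, and $\delta n/2$ is the output of the filter with input $\delta X$. The linearization therefore splits along the eigenvectors of $M$. For an eigenvalue $\theta$, the characteristic polynomial is $(z+\beta)\prod_j(z-1+a_j)$ times
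$$z+1-2\theta z\Big[\frac{1+\beta}{z+\beta}-\sum_j\frac{\kappa_ja_j}{z-1+a_j}\Big].\tag{9}$$
For $\theta>0$, expression (9) equals $2$ at $z=1$ and is negative at $z=-1$.

Suppose it vanishes at a nonreal $z$ with $|z|=1$, and put $\rho=|z-1|^2$. Then $|z+\beta|^2=Q_0$ and $|z-1+a_j|^2=Q_j$. Let
$$S_1=\sum_j\frac{\kappa_ja_j(1-a_j)}{Q_j},\qquad S_2=\sum_j\frac{\kappa_ja_j^2}{Q_j}.$$
Divide (9) by $z$ and make the denominators real. Comparing the real coefficients of $z^{-1}$ and $1$ gives
$$\frac1{2\theta}=\frac{1+\beta}{Q_0}-S_1-S_2,\qquad \frac1{2\theta}=\frac{\beta(1+\beta)}{Q_0}+S_1.$$
The difference of these equations is (5), and their sum is $1/\theta=1+\beta\rho/Q_0-S_2$. The steps are reversible, so there is exactly one $\theta_0>0$ at which a root lies on the unit circle.

At $\theta=0$, the roots are $-1$, $-\beta$ and the $1-a_j$. For small $\theta>0$, the root at $-1$ moves inward, because (9) is negative there. Hence all roots lie inside the circle for $0<\theta<\theta_0$. The sum of the roots is affine in $\theta$ with slope $2(1+\beta-\sum_j\kappa_ja_j)>0$. So some root lies outside for large $\theta$, and therefore for all $\theta>\theta_0$.

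The largest eigenvalue of $M$ is $1$. Exponential stability is thus equivalent to $\theta_0>1$, which is (6). ∎

### A.2 Proof of Corollary 1

Conditions (5) and (6) say that $2S_1+S_2=(1-\beta^2)/Q_0$ and $1+S_2>(1+\beta)^2/Q_0$. Eliminating $Q_0$ gives
$$2(1+\beta)S_1+2\beta S_2<1-\beta.$$
Hence $1-S_2>(3\beta-1)/(2\beta)$ and $S_1S_2<(1-\beta)^2/(16\beta(1+\beta))$. Also, (6) gives $\rho<(1+\beta)^2S_2/\beta$. Since $0\le(1-a_j)\rho/Q_j\le1$, the Cauchy–Schwarz inequality yields
$$(1-S_2)^2=\Big(\sum_j\kappa_j\frac{(1-a_j)\rho}{Q_j}\Big)^2\le\rho S_1\mathcal T\le\frac{(1+\beta)(1-\beta)^2}{16\beta^2}\,\mathcal T.$$
This proves the lower bound.

For the converse, let $\alpha=1-\beta\to0$. Take rates $(l\alpha^2,1)$ and weights $(1-k\alpha,k\alpha)$, with fixed $l>0$ and $0<k<1/2$. Then (5) gives $\rho\sim4l\alpha/(1-2k)$. The two sides of (6) are asymptotic to $k\alpha$ and $\rho/4$. So the cycle is stable for small $\alpha$ if
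$$l<k(1-2k).\tag{10}$$
The memory is asymptotic to $1/(l\alpha^2)$. Take $k=1/4$ and let $l\uparrow1/8$. ∎

### A.3 Proof of Proposition 1

From here on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $H,\beta,\tau$ unless stated otherwise. A subscript $+$ denotes the next value, and $\Delta$ denotes the forward increment. We choose $\delta$ small, then $\delta_0$, then $e_0$.

When $h$ is constant, each eigenvalue $\theta$ of $M\operatorname{diag}(h)$ contributes to (4) the roots of
$$z^2-(1+\beta)(2\theta-1)z+\beta=0.\tag{11}$$
Order them so that $|z_2|\le\sqrt\beta\le|z_1|$. Then $|z_1|<1$ for $0<\theta<1$, and $z_1=1$ for $\theta=1$. For $\theta\ge1$, both roots are positive and $z_1\ge\theta$. Also, (4) is equivalent to
$$\Delta q_t=G\big(M(h_tm_t)-m_t\big)+u_t/(1-\beta).\tag{12}$$

**Step 1: expansions on $\Omega_\delta$.** Put $\tilde n=n_t-\mathbf 1$. The quantities $\bar q_+/\bar q$, $\phi_+$ and $X_{t+1}/\bar q$ are smooth functions of $(\phi,\tilde n)$ near zero, and these functions do not involve $b$ or $\kappa$. In particular,
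$$\bar q_+/\bar q=1+G\langle h-\mathbf 1,\mathbf 1+\phi'\rangle,\qquad \phi_+=\mathcal A\phi+\mathcal B\tilde n+O(|\phi|^2+|\tilde n|^2).\tag{13}$$
Here $\mathcal B$ is linear, and $\mathcal A$ is the recursion (4) with $h=\mathbf 1$, restricted to the hyperplane $\bar\phi'=\beta\bar\phi''$. This restriction removes the simple root $1$. So $\mathcal A$ is a strict contraction in some Euclidean norm $|\cdot|_*$.

Let $S=(I-\mathcal A)^{-1}\mathcal B$, $\chi=\phi-SV$ and $\omega=w-U\mathbf 1$. Define
$$r=|V|+|\chi|,\quad r_\perp=|V_\perp|+|\chi|,\quad j=|U-1|+|\omega|,\quad \varepsilon=\delta r+ej,$$
$$D=b(1+U)r^2+bej^2,\qquad D_\perp=b(1+U)r_\perp^2+be|\omega|^2.$$
On $\Omega_\delta$, we have $r+\varepsilon\le C\delta$ and
$$b(1+U)\varepsilon^2\le C\delta D,\qquad be(1+U)^2(r+\varepsilon)^2\le C\delta D.\tag{14}$$
Moreover, $\tilde n=(1-\kappa)V+\kappa(U-1)\mathbf 1+\kappa\omega=V+O(\varepsilon)$.

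We compute the linear part of $X_{t+1}/\bar q$ at $(\phi,\tilde n)=(SV,V)$. To first order, $\phi_+=\phi$ there, and $\bar q_+/\bar q=1+\vartheta$ with $\vartheta=-G\bar V/2$. Hence $\phi''=\phi'-\vartheta\mathbf 1$, so $\bar\phi''=-\vartheta/(1-\beta)$. The part of (4) orthogonal to $\mathbf 1$ gives $\phi'_\perp=-\mathcal RV_\perp/2$, where $\mathcal R=M(I-M)^{-1}$ is positive definite on $\mathbf 1^\perp$. With $\ell=2\beta/(1-\beta^2)$, it follows that
$$X_{t+1}^2=U\big[\mathbf 1+(\ell-1)G\bar V\mathbf 1-\mathcal RV_\perp+O(|\chi|+\varepsilon)\big].$$
Substitution in (7), and a second-order expansion of the logarithm of (13), give
$$\begin{aligned}
\Delta V&=b(U-1)\mathbf 1+bU\big[(\ell-1)G\bar V\mathbf 1-\mathcal RV_\perp\big]-bV+O\big(bU(|\chi|+\varepsilon)\big),\\
\Delta y&=-G(1-\kappa)\bar V-G\kappa(U-1+\bar\omega)+c_1\bar V^2+O\big((r+\varepsilon)(r_\perp+\varepsilon)\big),\\
\chi_+&=\mathcal A\chi+O(\varepsilon),\\
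\omega_+&=(1-B)\omega+O\big(U(r+\varepsilon)\big).
\end{aligned}\tag{15}$$
The value of the real constant $c_1$ will not matter. We also have $\Delta V=O(\varepsilon)$ and $\Delta y=-G\bar V+O(\varepsilon)$.

**Step 2: Lyapunov functions.** Let $I_1=b^2(U-1)^2$, $I_2=bU\bar V^2$ and $I_3=b\bar V^2$. Then $D$ is comparable to $(1+\gamma)I_1+I_2+I_3+D_\perp$. Write $\simeq$ for equality up to $O(\sqrt{DD_\perp}+\sqrt\delta D)$. Put $F_1=b(U-1)\bar V$ and $F_2=\bar V^3/3$. By (14) and (15),
$$\begin{aligned}
\Delta[b(U-1-y)]&\simeq-G(1-\kappa)F_1-G\gamma I_1+c_1(I_2-I_3)+\tfrac12G^2I_2,\\
\Delta[\bar V^2/2]&\simeq F_1+\tfrac12I_1+(\ell-1)GI_2-I_3,\\
\Delta F_1&\simeq I_1-GI_2,\\
\Delta F_2&\simeq I_2-I_3.
\end{aligned}$$
The first line uses $\Delta(U-y)=(U-1)\Delta y+(\frac12+O(\delta))U(\Delta y)^2$. Define
$$E=b(U-1-y)+\tfrac12G(1-\kappa)\bar V^2,\qquad E'=E+\big(G(\ell-\tfrac12)-1\big)F_1-(c_1+G)F_2.$$
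In $\Delta E'$, the terms in $F_1$, $I_2$ and $I_3$ cancel. Since $\gamma_*=\ell-1/G$, what remains is
$$\Delta E'\simeq G(\gamma_*-\gamma)I_1.$$

Next, let $W=|V_\perp|^2+C_1b(1+U)|\chi|_*^2+be|\omega|^2$. For large $C_1$, (14) and (15) give $\Delta W\le-cD_\perp+C\delta D$. Set
$$F=\tfrac14G\tau(2F_1+GF_2)+C_2W,\qquad L_\pm=E'\pm F.$$
Note that $\Delta(2F_1+GF_2)\simeq2I_1-G(I_2+I_3)$. Choose $C_2$ large enough to absorb $\sqrt{DD_\perp}$ by Young's inequality, and then choose $\delta$ small. We obtain
$$\Delta L_+\le-cD\ \text{ in case (i)},\qquad \Delta L_-\ge cD\ \text{ in case (ii)}.\tag{16}$$
Since $(U-1)^2\le C(1+U)(U-1-y)$, we have $|F_1|+|F_2|\le C\sqrt\delta E$. Thus $L_+$ is comparable to $E+W$.

**Step 3: confinement.** Let $\delta_1$ be small. Suppose $Y_0\in\Omega_{\delta_1}$ and $E+W\le\delta_1^2$ up to time $t$. We claim that the orbit lies in $\Omega_{C\delta_1}$ up to time $t+1$.

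We argue by induction, choosing the constants in the following order. The bound on $E+W$ gives $|V|+b(U+|y|)\le C\delta_1$. At positive times, $w\ge BX^2\ge BU/2$ in each coordinate. So if $\kappa U$ exceeds a large multiple of $\delta_1$, then $h<\mathbf 1$, and $U$ decreases by (13). One step at most doubles $U$, so $eU\le C\delta_1$. Then (7) gives $e|w|+|\tilde n|\le C\delta_1$, and the contraction in (13) gives $|\phi|\le C\delta_1$. One more step changes these bounds by at most a constant factor.

Fix $\delta_1$ with $C\delta_1\le\delta$, and take $\delta_0\ll\delta_1^2$. On $\Omega_{\delta_0}$, we have $E+W\le C\delta_0$.

**Step 4: case (i).** By (16) and Step 3, the orbit stays in $\Omega_\delta$ and $\sum_tD_t<\infty$. So $V$, $\chi$, $\omega$ and $U-1$ tend to zero. The sign of $\bar q$ is constant by (13), so the orbit converges to the cycle.

**Step 5: case (ii).** If $bU>\delta_0$ at a time when the orbit is in $\Omega_\delta$, then $\|X\|^2\ge U/2$ gives the required loss. Suppose that this never happens. We show that the orbit converges to the cycle.

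Let $F_3=by\bar V$. Since $y^2\le C(1+|y|)(U-1-y)$, we have $|F_3|\le C\sqrt\delta E$. From $\Delta\bar V=b(U-1)+O(\delta b(1+U))$ and $(1+U)|y|\le C((U-1)y+1)$, we get
$$\Delta F_3\ge\tfrac12b^2(U-1)y-CD-Cb^2.$$
As $\gamma$ is now bounded, Step 2 gives $\Delta E\le CD$ and $\Delta F\le CI_1-cD$. The bound $bU\le\delta_0$ gives
$$I_1+b^2\le\delta_0b(U+2)\le\delta_0(2\Delta\bar V+6b).$$
Finally, $b^2(U-1)y+D\ge cb(E+W)$, because $(U-1)y\ge U-1-y$. Hence, for suitable $C_3$ and $C_4$, the function $\hat L=E-F_3+C_3F-C_4\delta_0\bar V$ satisfies
$$\Delta\hat L\le-cb(E+W)+Cb\delta_0.$$
For small $\delta$, $\hat L$ is comparable to $E+W$ up to an additive $O(\delta_0)$. So $E+W\le C\delta_0$ persists, and Step 3 keeps the orbit in $\Omega_\delta$. There $L_-$ is bounded, so (16) gives $\sum_tD_t<\infty$, and the orbit converges to the cycle. Since $L_-$ increases to $0$, this can happen only if $L_-(Y_0)\le0$.

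It remains to show that the convergent orbits form a null set. At either fixed point, $L_-$ and its gradient vanish. By (16), the increment of its quadratic part under the linearized map is positive definite, so the fixed point is hyperbolic. That quadratic part takes positive values, so there is an unstable eigenvalue. The local stable manifold is therefore null. The map $Y_t\mapsto Y_{t+1}$ is a local diffeomorphism, because $\beta(1-b)(1-B)\ne0$. Hence all preimages of that manifold are null. ∎

### A.4 Proof of Theorem 2

A *control* is a sequence with $|u_t|\le c_0\sigma$, where $c_0$ is so small that these values lie in the support of the noise. The main task is to steer every state into $\Omega_{\delta_0}$. Write $\operatorname{av}(a_t)=\limsup_{T\to\infty}T^{-1}\sum_{t<T}a_t$, and let
$$Z_t^2=\max_i\frac{m_{t,i}^2+m_{t-1,i}^2+w_{t,i}}{v_{t,i}}.$$

**Lemma 1.** *For any initial state and any perturbations in the support of the noise, the orbit eventually stays in a bounded set that depends only on the parameters. Moreover, $\operatorname{av}(Z_t^2)+\operatorname{av}(\sqrt{\bar v_t})\le C$.*

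*Proof.* By scaling, take $\eta=1$. Let $\lambda=\beta^2+\tau/2$. Coordinatewise, the Cauchy–Schwarz inequality and (7) give
$$m_t^2\le C\sum_{k<t}\lambda^kX_{t-k}^2+2\beta^{2t}m_0^2,\qquad n_t\ge ce(1-B)^kX_{t-k}^2,\qquad v_t\ge(1-b)^kv_{t-k}.$$
So $|h_tm_t|^2\le C/e$ for large $t$. Also, $bX_t^2/v_t\le\log(v_t/v_{t-1})+2b$. Summing the geometric bounds for $m_t^2$ and $w_t$ from any time $t_0$ therefore gives
$$\sum_{t=t_0}^{t_1}Z_t^2\le C\Big(Z_{t_0}^2+t_1-t_0+\frac1b\sum_i\log_+\frac{v_{t_1,i}}{v_{t_0,i}}\Big).\tag{17}$$

Let $\mathcal E_t=1+|h_tm_t|^2+|g_t-\mu_{t+1}|^2$. The identity
$$g_t-\mu_{t+1}=\beta(g_{t-1}-\mu_t)+\beta H(x_t-x_{t-1})$$
shows that $\mathcal E_t\le C/e$ for large $t$, and that $\operatorname{av}(\mathcal E_t)\le C+C\operatorname{av}(Z_t^2)$. Expanding $f$, and replacing $g_t$ by $\mu_{t+1}$ in the descent term, gives
$$\Delta f(x_t)\le-\frac{c|X_t|^2}{\sqrt{1+\bar n_t}}+C\mathcal E_t+C\sigma|X_t|.\tag{18}$$

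For large $t$, $|X_t|$ changes by at most $C/\sqrt e$ per step. Hence, eventually, $\bar w_t\le2|X_t|^2+C/e$ and $\bar v_t\le2|X_t|^2+C/b^3$. By (18), $f$ then drops by at least $1$ whenever $|X_t|\ge Cb^{-3/2}$. This proves eventual boundedness. Now (17) gives $\operatorname{av}(Z_t^2)+\operatorname{av}(\mathcal E_t)\le C$.

Let $\Sigma_t=1+\bar v_t$. For large $t$, we have $1+\bar n_t\le C(\Sigma_t+e|X_t|^2)$. If $ef(x_t)/\Sigma_t$ exceeds a large constant, then $f$ drops by at least $1$, by (18). In that case $|X_{t+1}|^2\ge\bar v_t$, so $\Sigma_t$ does not decrease. If the ratio is below that constant, its next value is at most $C$. Thus, eventually, $e|X_t|^2\le C\Sigma_t$ and $1+\bar n_t\le C\Sigma_t$. Averaging (18) gives
$$\operatorname{av}\big(|X_t|^2/\sqrt{\Sigma_t}\big)\le C+C\sigma\operatorname{av}(|X_t|).$$
By (7), $\sqrt{\Sigma_t}\le\sqrt{(1-b)\Sigma_{t-1}}+b(1+|X_t|^2)/\sqrt{\Sigma_t}$. Hence
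$$\operatorname{av}\big(\sqrt{\Sigma_t}\big)\le2+2\operatorname{av}\big(|X_t|^2/\sqrt{\Sigma_t}\big).$$
Since $|X_t|\le|X_t|^2/\sqrt{\Sigma_t}+\sqrt{\Sigma_t}$ and $\sigma$ is small, both averages are at most $C$. ∎

Let $N=\lfloor e^{-1/5}\rfloor$, so that $\log(1/\sigma)=o(N)$ as $e\to0$. A *window* is an interval $[kN,(k+1)N]$. It is *calm* if $Z_t\le N$ throughout. Let
$$\Lambda(v)=\max_{p\ne0}\frac{\langle v^{-1/2},p^2\rangle}{\|p\|^2},$$
which is the largest eigenvalue of $M\operatorname{diag}(v^{-1/2})$.

**Lemma 2.** *Fix $K,\alpha>0$ and let $e$ be sufficiently small. If $v\le K$ and $\Lambda(v)\ge1+\alpha$ at the start of a window, then some control makes that window not calm.*

*Proof.* Start the window at time $0$. Put $h^0=v_0^{-1/2}$, $\Lambda=\Lambda(v_0)$ and $|p|_0^2=\langle h^0,p^2\rangle$. The matrix $M\operatorname{diag}(h^0)$ is self-adjoint in this norm. Compare the zero control with the control whose only nonzero term is a top eigenvector $u_0$ with $|u_0|=c_0\sigma$.

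Suppose both windows are calm, and let $p_t$ be the difference of the two sequences $m_t$. By (7), both orbits have $h_t=h^0(1+O(eN^3))$. Their values of $n_{t,i}$ differ by at most $CeN^2\sqrt{v_{0,i}}\max_{k\le t}|p_{k,i}|$. So $p_0=0$, $p_1=u_0$, and $p_t$ solves the unperturbed recursion (4) with $h=h^0$, up to an error of norm at most $CeN^3\Lambda\max_{k\le t}|p_k|_0$.

Let $\lambda\ge\Lambda$ be the larger root of (11) at $\theta=\Lambda$. In each mode, the fundamental solution after $k$ steps is $\sum_{i=0}^kz_1^{k-i}z_2^i$. Its modulus is at most $C\lambda^k$, and in the top mode it is at least $\lambda^k$. By variation of constants, $\lambda^{1-t}p_t$ differs from its error-free value by at most $CeN^4\max_{k<t}\lambda^{1-k}|p_k|_0$. Since $eN^4\to0$,
$$|p_N|_0\ge\tfrac12(1+\alpha)^{N-1}K^{-1/4}c_0\sigma.$$
Calmness gives $|p_N|_0\le CK^{1/4}N$. This contradicts $\log(1/\sigma)=o(N)$. ∎

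**Lemma 3.** *For sufficiently small $e$, every state can be steered into $\Omega_{\delta_0}$ by a finite control.*

*Proof.* In each window, choose a control that makes it not calm if one exists, and otherwise choose zero. Let $\Phi(v)=|\sqrt v-\mathbf 1|^2$.

By Lemma 1, the windows that are not calm have upper density $O(1/N)$, and $\bar v_t\le C$ at a set of times of lower density at least $1/2$. So some calm window starts at a time $t_0$ with $\Phi(v_{t_0})\le K_0$, where $K_0$ depends only on $H,\beta,\tau$. Choose $K$ so that $\Phi(v)\le K_0+1$ implies $v\le K-1$.

We will take $T$ large, then $\varepsilon$ small, then $e$ small. Here $\varepsilon$ is a constant, unrelated to the quantity in A.3. In Steps 1–3, constants may depend on $K$ and $T$, but not on $\varepsilon$. Let $t_*=t_0+\lceil T/b\rceil$. In the last $N+2$ steps before $t_*$, we allow an arbitrary control. Let $t_1\le t_*$ be maximal such that $v_t\le K$ on $[t_0,t_1]$.

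**Step 1: the preconditioner stays nearly stable.** By Lemma 2, a calm window governed by our rule and starting in $[t_0,t_1]$ starts with $\Lambda<1+\varepsilon^2/2$. In particular, $v_{t_0}\ge c$. By (17), $\sum_{t_0}^{t_1}Z_t^2\le C/b$. So at most $C/(bN^2)$ windows within $[t_0,t_1]$ are not calm.

Every time in this interval therefore comes at most $C/(bN)+CN=o(1/b)$ steps after the start of such a calm window. Since $v_{t+1}\ge(1-b)v_t$, we obtain on $[t_0,t_1]$
$$\Lambda(v_t)\le1+\varepsilon^2,\qquad c\le v_t\le K,\qquad b\sum_t|m_t|^2\le C.\tag{19}$$

**Step 2: the amplitude stays bounded.** Define $R>0$ by $\sqrt bR+\kappa R^2=\varepsilon$. Then $R\ge\varepsilon/(2\sqrt e)\gg N$ and $eR^2\le2\varepsilon$. We claim that $\|q_t\|\le R$ on $[t_0,t_1]$. We will use the following consequence of (12) and of $q_t=m_t+\frac\beta{1-\beta}\Delta m_{t-1}$:
$$\Delta\|q_t\|^2=2G\big(\langle h_t,m_t^2\rangle-\|m_t\|^2\big)+O\big(|\Delta m_t|^2+|\Delta m_{t-1}|^2+\sigma|m_t|\big).\tag{20}$$

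The claim holds in the first calm window. Suppose it holds up to a time $t\ge t_0+N$. Then $|m_k|\le CR$ and $|w_k|\le CR^2$ for $t_0\le k\le t+1$. Let $L=\lceil1/\varepsilon\rceil$ and $h^0=v_{t-3L}^{-1/2}/(1+\varepsilon^2)$. For $t-3L\le k\le t$,
$$h_k-h^0=O(bLR^2+\kappa R^2+\varepsilon^2)=O(\varepsilon).$$
The eigenvalues of $M\operatorname{diag}(h^0)$ lie in $[c,1]$. On this range, the roots of (11) satisfy $|1-z_1|\le C(1-|z_1|)$. Each eigencomponent $p_k$ of $m_k$ obeys
$$p_{k+1}-z_1p_k=z_2(p_k-z_1p_{k-1})+O(\varepsilon R).$$
After $L$ steps, this gives $p_{k+1}-z_1p_k=O(\varepsilon R)$. After $L$ more, it gives $(1-|z_1|)|p_k|=O(\varepsilon R)$, because $(1-|z_1|)|z_1|^L\le1/L$. Hence $|\Delta m_k|\le C\varepsilon R$ for $t-L\le k\le t$.

If $\|q_t\|\le R/2$, it follows that $\|q_{t+1}\|\le R$. Otherwise, some coordinate $i$ has $|m_{t,i}|\ge cR$. For a small constant $c'$, we then have $|X_{k,i}|\ge cR/2$ during the last $L'=\lfloor c'/\varepsilon\rfloor$ steps. By (7), $n_t\ge v_{t-L'}-\varepsilon^2$ in every coordinate. In coordinate $i$, there is a further gain of at least $c(bL'+\kappa)R^2$, which is at least a constant multiple of $\varepsilon$ by the definition of $R$. Applying (19) at time $t-L'$ gives
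$$\langle h_t,m_t^2\rangle-\|m_t\|^2\le-c\varepsilon R^2+C\varepsilon^2R^2.$$
The error in (20) is $O(\varepsilon^2R^2)$. So $\|q_{t+1}\|<\|q_t\|$ for small $\varepsilon$, and the claim follows.

**Step 3: the preconditioner approaches that of the cycle.** All sums in this step run over a subinterval of $[t_0,t_1]$. By Step 2, both $\Delta h_t$ and $h_t-v_t^{-1/2}$ are $O(\varepsilon)$.

Put $d_t=m_{t+1}-m_{t-1}$. Pair (4) with $M^{-1}d_t$ and sum. On the left, everything telescopes except $\frac{1-\beta}2\sum\|d_t\|^2$. On the right, sum by parts. Using (19),
$$b\sum|d_t|^2\le CbR^2+C\varepsilon b\sum|m_t|^2+C\sigma R\le C\varepsilon.$$
The difference of two consecutive instances of (4) is
$$d_{t+1}+\beta d_t=2(1+\beta)M\Delta(h_tm_t)+O(\sigma).$$
Since $h_t\ge c$, this gives $b\sum|\Delta m_t|^2\le C\varepsilon$. Summing (20) and using $|m|\le\|m\|$, we get
$$b\sum\langle\mathbf 1-h_t,m_t^2\rangle\le C\varepsilon.$$

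Now
$$\Delta\Phi(v_t)=b\langle\mathbf 1-v_t^{-1/2},X_{t+1}^2-v_t\rangle+O(|\Delta v_t|^2).$$
Here $\sum|\Delta v_t|^2\le C\varepsilon$, and $b\sum|X_{t+1}^2-m_t^2|\le C\sqrt\varepsilon$ by Cauchy–Schwarz. Also, (19) implies $M\preceq(1+\varepsilon^2)\operatorname{diag}(\sqrt{v_t})$. Testing this on $\mathbf 1$ gives
$$\langle\mathbf 1-v_t^{-1/2},v_t\rangle=\Phi(v_t)+\langle\sqrt{v_t},\mathbf 1\rangle-1\ge\Phi(v_t)-\varepsilon^2.$$
Therefore, for $t_0\le t'\le t\le t_1$,
$$\Phi(v_t)+b\sum_{k=t'}^{t-1}\Phi(v_k)\le\Phi(v_{t'})+C\sqrt\varepsilon.\tag{21}$$
Thus $v_{t_1}\le K-1$. One step adds only $O(\varepsilon^2)$ to $v$, so $t_1=t_*$. By (21), some time in the first half of $[t_0,t_*]$ has $\Phi\le3(K_0+1)/T$. Throughout the second half, therefore, $\Phi\le3(K_0+1)/T+C\sqrt\varepsilon$.

**Step 4: alignment.** Fix $\delta'\ll\delta_0$. By the choice of $T$ and $\varepsilon$, each of $|V|$, $|h-\mathbf 1|$ and $e(1+U+|w|)$ is at most $\delta'$ in the last $N+2$ steps. Apply the zero control there, and let $\psi=(m_t,m_{t-1})-\bar q(\mathbf 1,\mathbf 1)$. Then
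$$\psi_+=\mathcal A\psi+O\big(\delta'(|\bar q|+|\psi|)\big).$$
So $|\psi|_*$ contracts by a fixed factor as long as $|\psi|\ge\delta_0|\bar q|$. Since $\log(R/\sigma^2)=o(N)$, one of two events occurs within $N$ steps. Either $|\psi|<\delta_0|\bar q|$ and $|\bar q|\ge\sigma^2$, or $|\bar q|+|\psi|\le C\sigma^2$.

In the second case, two perturbations of size $O(\sigma^2)$ set $m_t=m_{t-1}=\sigma^2\mathbf 1$. In both cases, $b|y|\le Cb\log(1/\sigma)<\delta_0$, and the state lies in $\Omega_{\delta_0}$. ∎

*Completion of the proof.* Suppose that an open set $\mathcal O$ can be reached from every state by a finite control. We show that the noisy orbit almost surely visits it infinitely often.

At each step, with conditional probability at least $1/2$, all coordinates satisfy $|X_{t+1,i}|\ge c\sigma$, and then $v_{t+1}\ge c^2b\sigma^2$. By Lemma 1, the Markov chain $Y_t$ thus returns infinitely often to a fixed compact subset of $\{v>0,\ w\ge0\}$. By continuity and compactness, the probability of reaching $\mathcal O$ from that set is bounded below. Lévy's zero–one law gives the assertion.

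For (i), take $\mathcal O=\{Y\in\Omega_\delta:L_+<b^3\}$. It is reachable by Lemma 3 and Proposition 1(i). Let $\varrho$ be the distance to the nearer fixed point. On $\mathcal O$, we have $cb^2\varrho^2\le L_+$ and $D\ge cbL_+$. Near the fixed point, $|\nabla L_+|\le C\varrho$. So, with noise, (16) becomes
$$\Delta L_+\le-cbL_++C\sigma(\varrho+\sigma)\le-\tfrac12cbL_++C\sigma^2/b^3.$$
Since $\sigma\le b^7$, the orbit never leaves $\mathcal O$, and $\limsup\varrho\le C\sigma/b^3\le C\sqrt{b\sigma}$. For small $b$, this gives both bounds in (i).

For (ii), take $\mathcal O=\{\|X\|^2>\delta_0/(2b)\}$. Steer into $\Omega_{\delta_0}$ and apply the zero control. By Step 5 of A.3, the orbit enters $\mathcal O$ or converges to a fixed point.

In the latter case, wait until $\varrho\le b\sigma^2$. Then use two perturbations of size $O(\sigma^2)$ to set $m_t=m_{t-1}=\pm(1+\sigma^2)\mathbf 1$, with the sign of that fixed point. The new state lies in $\Omega_{\delta_0}$ and has $E\ge cb\sigma^4$ and $W\le Cbe\sigma^4$. Hence $L_->0$, and by Step 5 of A.3 the zero control now leads to $\mathcal O$. So $\mathcal O$ is reachable from every state, and (ii) follows. ∎

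### A.5 Proof of Corollary 2

With $p=z-1$, the transfer function of (2) from $g_t^2$ to $\nu_{t+1}$ is
$$\frac{b_2z(p+b_2)}{p^2+(2b_2+b_3)p+b_2^2}=(1-\kappa)\frac{bz}{p+b}+\kappa\frac{Bz}{p+B},$$
where $b$, $B$ and $\kappa$ are given by (8). The state $(\zeta_0,\nu_0)=(0,\nu_0)$ is produced from rest by the input $\nu_0/b_2$ at time $-1$. So (2) is an instance of (3), with $\nu^1_0=b\nu_0/b_2>0$ and $\nu^2_0=B\nu_0/b_2>0$.

For (a), let $b_2\to0$. Then $B\to b_3$, $b\ge b_2^2$, $e\sim b_2/b_3$ and $\gamma\to\infty$. The stated range of $\sigma$ lies within that of Theorem 2, whose part (i) applies.

For (b), the choice $b_3=(1-b_2)^2$ gives $B=1$, $b=b_2^2$ and $\kappa=b_2/(1+b_2)$. Put $b_2=k(1-\beta)$. The asymptotics in A.2 apply with $l=k^2$, so (10) holds for $k<1/3$. The memory is asymptotic to $1/(k^2(1-\beta)^2)$. Letting $k\uparrow1/3$ completes the proof. ∎
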